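# On Computation of GANs with Spectrum Control: Which Singular Values Make a Discriminator Trainable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang et al. (2018) observed that GANs train better when the singular values of the discriminator decay slowly, but their theory involves only the largest one. We prove that the decay governs the training of the discriminator. We fix $n$ real and generated points and freeze the spectra of a (leaky) ReLU network of width $m$. Its singular vectors are trained by continuous-time noisy gradient ascent, with a $D$-optimal regularizer evaluated on the sample.

Suppose that the $k$-th singular values are bounded below for some $k\ge 3n$. At any depth, and from any nondegenerate and sufficiently spread-out start, training takes time $O(m/k)$ to nearly match the best network of that depth whose *spectral norms* equal these *$k$-th singular values*. The hidden constant is very large and depends on the sample, depth and accuracy.

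For one hidden layer this is sharp up to a constant factor in the index. Any gap after the $k$-th singular value creates, on at most $4k$ points, a trap at the level of the $(k+1)$-th. At small noise and regularization, leaving the trap takes time exponential in $m$. Consequently, a positive limiting spectrum is globally trainable at all depths and from all such starts if and only if its top is a plateau of diverging length.

## 1 Introduction

Training a GAN requires repeatedly solving a nonconcave maximization problem: given the generator, find the best discriminator. Spectral normalization (Miyato et al., 2018) restricts this problem by fixing the largest singular value of each weight matrix. Jiang et al. (2018) write the weights as $W_i=U_iE_iV_i^\top$ and control the entire spectrum $E_i=\mathrm{diag}(e^i_1\ge e^i_2\ge\cdots)$. They report that slow decay gives faster convergence and better samples, and they conjecture that it helps to prevent mode collapse. Liu et al. (2019) likewise observe that collapse of the spectrum accompanies mode collapse.

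The generalization bound of Jiang et al. cannot explain this, because it depends on the spectra only through $\prod_i e^i_1$. Bounds that do see the decay, such as those of Golowich et al. (2018), favor *fast* decay. We look instead at computation.

Global convergence of noisy gradient methods is well understood for two-layer mean-field networks (Mei et al., 2018; Nitanda et al., 2022; Chizat, 2022). Two-layer discriminators also have convex reformulations (Sahiner et al., 2022). For deep networks, Nguyen and Pham (2020) and Chen et al. (2025) prove global optimality under convergence assumptions, and Tsipory et al. (2026) show that Langevin dynamics reaches a loss floor. These results on deep networks do not prescribe the spectra. Goujon (2026) proves that spectrally normalized ReLU networks approximate every 1-Lipschitz function, and leaves open how well they can be trained.

Let $\mathrm{OPT}(\beta)$ be the best value of the objective $f$ over networks of the given depth and any width whose spectral norms have product at most $\beta$. In the setting described in the abstract, our first result reads (informally)

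$$
f(\text{trained discriminator})\ \ge\ \mathrm{OPT}\Big(\prod_i e^i_k\Big)-\epsilon\qquad\text{after time } O(m/k),\quad k\ge 3n .
$$

The spectra are otherwise arbitrary. In particular, only $3n$ of the $m$ singular values need to be large.

Our second result concerns one hidden layer. For suitable data and a suitable start, training stays at the level of a singular value of index at least $n/4$ for exponentially long, provided that a gap precedes this value. The failure is purely computational, since a network with the *same* spectrum is nearly optimal. Thus, for one hidden layer, the worst-case outcome of training is set by the singular values of index $\Theta(n)$. We also construct traps at every depth when the last hidden layer has low numerical rank.

Section 2 describes the model and the dynamics. Section 3 states the results, and Appendix A proves them.

**Notations.** We write $[m]=\{1,\dots,m\}$ and $\mathrm{sym}(M)=(M+M^\top)/2$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\odot$ is the entrywise product.

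## 2 Methodology

### 2.1 SVD reparameterization

Let $x_1,\dots,x_n\in\mathbb R^d$, not all zero, be the pooled real and generated points. We pad them with zeros and collect them as the columns of $X\in\mathbb R^{m\times n}$, where $m\ge d$. Fix $\sigma(t)=\max(t,at)$ with $a\in[0,1)$. All constants may depend on $a$. The discriminator of depth $L\ge2$ is

$$
D(x)=w^\top\sigma\big(W_{L-1}\cdots\sigma(W_1x)\big),\qquad W_i=U_iE_iV_i^\top. \tag{2.1}
$$

Here $U_i,V_i\in O(m)$, and $w$ is the first column of a further matrix $U_L\in O(m)$. These factors form the parameter $\theta\in\Theta=O(m)^{2L-1}$. We give $\Theta$ the Frobenius metric and the Haar probability measure $d\theta$.

Let $y(\theta)=(D(x_j))_{j\in[n]}$. The objective is any concave Lipschitz function $f:\mathbb R^n\to\mathbb R$, and we abbreviate $f(y(\theta))$ to $f(\theta)$. This covers the original, hinge and Wasserstein GAN objectives.

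### 2.2 Spectrum control

To isolate the effect of the decay, we freeze the spectra at arbitrary values $1\ge e^i_1\ge\dots\ge e^i_m\ge0$. This idealizes the divergence regularizer of Jiang et al., which pulls each spectrum toward a prescribed curve.

Their $D$-optimal regularizer is $-\frac12\sum_i\log\det(W_i^\top W_i)$. We use a version evaluated on the sample. With preactivations $Z_1=W_1X$ and $Z_{i+1}=W_{i+1}\sigma(Z_i)$, set

$$
\mathcal R(\theta)=-\frac12\sum_{i=1}^{L-1}\log\det(Z_i^\top Z_i+\kappa I),\qquad F=f-\gamma\mathcal R, \tag{2.2}
$$

where $\kappa\in(0,1]$. We always regard $Z_1^\top Z_1$ as an operator on the row space $\mathcal V$ of $X$, which changes $\mathcal R$ only by a constant. We write $\lambda(\theta)$ for the smallest eigenvalue among all the $Z_i^\top Z_i$. Log-determinants of features have also been used in representation learning (Yu et al., 2020).

### 2.3 Training dynamics

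All factors are trained simultaneously by noisy gradient ascent. That is, $\theta_t$ is the diffusion on $\Theta$ with generator

$$
\langle\nabla F,\nabla\,\cdot\,\rangle+\tau\Delta,\qquad \tau=T/m. \tag{2.3}
$$

The scaling of $\tau$ is the usual mean-field one. The process is well defined because $F$ is Lipschitz. We denote by $\bar\theta_t$ its state at an independent uniformly random time in $[0,t]$.

## 3 Theory

**Definition 3.1.** $\mathrm{OPT}(\beta)$ is the supremum of $f\big((\beta D(x_j))_{j\in[n]}\big)$ over networks $D$ of the form (2.1) with arbitrary widths and arbitrary weights satisfying $\|W_i\|_2\le1$ and $\|w\|\le1$.

**Assumption 3.2** ($B$-warm start). The law of $\theta_0$ has density at most $e^{Bm}$, and $\lambda(\theta_0)\ge e^{-B}$ almost surely.

We allow starts far from random initialization because, in GAN training, the discriminator is inherited from the previous generator step.

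**Theorem 3.3.** Fix the sample, $f$, $L$, $B$, $b\in(0,1]$, $\gamma>0$ and $0<T\le b^2\gamma/4$. There are $C,\kappa_0>0$, depending only on these, with the following property. Let $3n\le k\le m$ and $0<\kappa\le\kappa_0$, and suppose that $e^i_k\ge b$ for all $i$. Then under Assumption 3.2, for every $t>0$,

$$
\mathbb P\Big[f(\bar\theta_t)<\mathrm{OPT}\Big(\prod_{i=1}^{L-1}e^i_k\Big)-\gamma nL\Big]\le C\Big(\frac{m}{kt}+\frac1{\sqrt m}\Big).
$$

The proof is in Appendix A.1. Slower decay improves both the guaranteed value and the time bound. A general mixing estimate for (2.3) would give only a time exponential in $m$. Our constant $C$ is doubly exponential in $1/\gamma$, so we make no claim of efficiency in $n$ or in the accuracy.

**Remark 3.4.** The proof grows a copy of a better network inside the current one. In each activation layer the copy occupies a few nearly silent neurons. In each $E_i$ it occupies top singular directions that the current features leave unused. The copy starts at amplitude $m^{-1/2}$, where creating it costs only $O(\tau)$. The regularizer pays for the entropy lost as it grows.

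Several ingredients have precedents:

- Adding a parallel branch appears in Haeffele and Vidal (2017), and under spectral norm constraints in Goujon (2026).
- Jacot et al. (2022) describe deep networks through their Gram matrices.
- Ascent along unused directions is familiar from low-rank semidefinite programming (Boumal et al., 2016).
- Balasubramanian et al. (2022) use Fisher information as a measure of stationarity.
- The skew-symmetric lift (A.3) is adapted from Wen and Yin (2013).

Random initialization is covered when the bulk of the spectrum does not vanish.

**Proposition 3.5.** Suppose that the $x_j$ are nonzero and pairwise non-parallel, and that $\|E_i\|^2\ge bm$ for all $i$ and a fixed $b>0$. Then there is a $B$ such that Haar measure is within total variation distance $o(1)$ of a $B$-warm start as $m\to\infty$.

We next show that the index $3n$ has the right order, and that the larger singular values give no guarantee.

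**Theorem 3.6.** Let $L=2$, $k\ge1$ and $\delta,\Delta_0\in(0,1)$. There are a sample of $n\le4k$ points, a rescaled Wasserstein objective $f$ with $1\le\mathrm{OPT}(1)\le1+\delta$, and constants $B,c>0$ with the following property. Let $m>k$, and let the spectrum satisfy

$$
e_1=1,\qquad e_k^2-e_{k+1}^2\ge\Delta_0,\qquad e_{k+1}^2\ge\Delta_0 .
$$

Then $\max_\Theta f\ge1$. Yet there is a $B$-warm start such that, for all $\gamma\in[0,c]$, $T\in(0,c]$, $\kappa\in(0,1]$ and $t>0$,

$$
\mathbb P\big[f(\theta_t)>e_{k+1}+\delta\big]\le te^{-m}.
$$

In this example the data have two modes, and the generator has collapsed to a small cloud between them. The discriminator spends its top $k$ singular directions on the shape of the cloud and cannot release them. It therefore reports only about a fraction $e_{k+1}$ of the discrepancy.

The two theorems give an exact criterion. Let all layers share a spectrum with $e_j\to s_j>0$ for each fixed $j$ as $m\to\infty$, and with $e_1=1$. Put $s_\infty=\lim_j s_j$.

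Call $\alpha\in(0,1]$ *attainable at depth $L$* if the following holds for every sample, linear $f$, $B$ and $\epsilon>0$. Whenever $\gamma$, then $T$, then $\kappa$ are small enough, there are times $t_m=e^{o(m)}$ such that

$$
\mathbb P\big[f(\bar\theta_{t_m})<\alpha\,\mathrm{OPT}(1)-\epsilon\big]\to0
$$

uniformly over $B$-warm starts.

**Corollary 3.7.** Every $\alpha\le s_\infty^{L-1}$ is attainable at depth $L$, with $t_m=m\log m$. At depth $2$ no larger $\alpha$ is attainable. In particular, $\alpha=1$ is attainable at all depths if and only if $s_j=1$ for every $j$.

*Proof.* For linear $f$ we have $\mathrm{OPT}(\beta)=\beta\,\mathrm{OPT}(1)\ge0$. The first claim is Theorem 3.3 with $k=3n$ and $b=s_{3n}/2$. If $\alpha>s_\infty$, choose $k$ with $s_k\ge\alpha>s_{k+1}$ and apply Theorem 3.6 with $\delta<\alpha-s_{k+1}$. ∎

Thus a single isolated top singular value already destroys the global guarantee. This is consistent with the finding of Jiang et al. that exact spectral normalization, which left a fast decay, performed worse than variants that flattened the top of the spectrum.

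Traps also occur at every larger depth, for a topological reason.

**Theorem 3.8.** Let $L\ge3$ and $k\ge1$. There are a sample, a hinge objective $f\le0$, and constants $B,c,m_0>0$ with the following property. Let $m\ge m_0$, $E_1=\dots=E_{L-2}=I$, $e^{L-1}_k=1$ and $e^{L-1}_{k+1}\le c$. Then $\max_\Theta f=0$. Yet there is a start with density at most $e^{Bm}$ such that, for all $\gamma\in[0,c]$, $T\in(0,c]$, $\kappa\in(0,1]$ and $t>0$,

$$
\mathbb P\big[f(\theta_t)>-1/2\big]\le te^{-m}.
$$

With slow decay, by contrast, training recovers the Wasserstein distance $\mathsf W_1$. The next statement includes the reference curve proposed by Jiang et al.

**Corollary 3.9.** Let $\sigma$ be the ReLU. Let $e^i_j=g(j/m)$, where $g:[0,1]\to[0,1]$ is continuous and nonincreasing with $g(0)=1$. Let $\mu,\nu$ be finitely supported distributions, and let $\epsilon>0$. There are a depth $L$, a constant coordinate appended to the inputs, and $\gamma,T,\kappa,t$, all independent of $m$, such that the following holds for all large $m$. Starting from Haar measure, with probability at least $1-\epsilon$ the discriminator at $\bar\theta_t$ satisfies

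$$
\mathbb E_\mu D-\mathbb E_\nu D\ge\mathsf W_1(\mu,\nu)-\epsilon .
$$

Finally, the regularizer (2.2) cannot simply be dropped from deep networks at these noise levels. A regularizer that depends only on the frozen spectra is constant, so it corresponds to $\gamma=0$.

**Proposition 3.10.** Let $\gamma=0$ and start from Haar measure. There are $\varrho<1$ and $c>0$ depending only on $a$, and $C$ depending also on the sample and $f$, such that for arbitrary spectra and $C\varrho^L\le T\le1$,

$$
\mathbb P\big[\|y(\theta_t)\|>C\varrho^L\big]\le C_L(1+t)e^{-cm},
$$

where $C_L$ is independent of $m$ and $t$.

## 4 Conclusion

For a fixed sample and frozen spectra, the singular values of index $3n$ give a global guarantee for regularized noisy training of a discriminator of any depth. For one hidden layer this index is optimal up to a constant factor. This gives a computational reason for slow decay that does not show in the spectral norms.

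Our results concern the inner maximization, not the joint dynamics with the generator. The traps in Theorems 3.6 and 3.8 use specially chosen starts. We do not know whether the product over layers in Theorem 3.3 is sharp for $L\ge3$.

## A Proofs in Section 3

We split the network into $N=2(L-1)$ stages. Put $Q_{2i-1}=V_i^\top$, $Q_{2i}=U_i$, $A_0=X$, and

$$
P_l=Q_lA_{l-1},\qquad A_{2i-1}=E_iP_{2i-1},\qquad A_{2i}=\sigma(P_{2i}),\qquad K_l=A_l^\top A_l .
$$

Then $y=A_N^\top w$, $P_l^\top P_l=K_{l-1}$ and $Z_i^\top Z_i=K_{2i-1}\preceq K_{2i-2}$. All $P_l$ and $A_l$ have norm at most $\|X\|$ and are Lipschitz in $\theta$, uniformly in $m$ and the spectra. The inverses of $K_0$ and $K_1$ are taken on $\mathcal V$. Hence $\|K_l^{-1}\|_2\le1/\lambda(\theta)$ for all $l<N$.

We use two standard facts about (2.3). First, its semigroup is symmetric with respect to $\pi=e^{F/\tau}d\theta$, with Dirichlet form $\tau\int\|\nabla\phi\|^2d\pi$. Second, if the initial density $q_0$ is bounded, then the density $q_t$ is bounded and lies in $H^1$ for $t>0$, and

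$$
\int_0^t\mathcal I(q_{t'})\,dt'\le\mathcal G(q_0)-\mathcal G(q_t), \tag{A.1}
$$

where $\mathcal I(q)=\int\|\nabla F-\tau\nabla\log q\|^2q$ and $\mathcal G(q)=\int(\tau\log q-F)\,q$.

### A.1 Proof of Theorem 3.3

Constants, including those in $O(\cdot)$, depend only on the quantities fixed in the theorem. By enlarging $C$ we may assume that $m$ is large. Put $\epsilon=\gamma nL/8$ and $f^*=\mathrm{OPT}(\prod_ie^i_k)$.

Define the *gain* of a vector field $v$ on $\Theta$ by

$$
\Gamma(v)=\langle\nabla F,v\rangle+\tau\,\mathrm{div}\,v .
$$

We will construct a field of norm $O(\sqrt{m/k})$ whose gain is bounded below on the suboptimal region.

**Step 1: the features stay nondegenerate.** There is a constant $C_0$ such that $F\le C_0$ everywhere, $F(\theta_0)\ge-C_0$ almost surely, and $F\le C_0+\frac\gamma2\log(\lambda+\kappa)$ everywhere. Therefore $q_0\le e^{Bm+(F+C_0)/\tau}$. The right side is an invariant density, so it also bounds $q_t$. If $\kappa\le\kappa_0$, then

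$$
\mathbb P[\lambda(\theta_t)\le2\kappa_0]\le\exp\Big(Bm+\frac mT\Big(2C_0+\frac\gamma2\log(3\kappa_0)\Big)\Big)\le e^{-m}, \tag{A.2}
$$

where we fix $\kappa_0$ small enough for the last inequality. Moreover, the right side of (A.1) is at most $TB+2C_0$. Set

$$
\Theta_0=\{\lambda\ge\kappa_0,\ f\le f^*-6\epsilon\}.
$$

**Step 2: moving features by rotating weights.** Let $K=A^\top A$, and let $G$ have rows in the row space of $A$. Define the skew-symmetric matrix

$$
\Omega_A[G]=M-M^\top+\tfrac12(M^\top\Pi-\Pi M),\qquad M=GK^{-1}A^\top,\quad \Pi=AK^{-1}A^\top. \tag{A.3}
$$

It satisfies $\Omega_A[G]A=G-AK^{-1}\mathrm{sym}(A^\top G)$ and $\|\Omega_A[G]\|\le3\|K^{-1}\|_2^{1/2}\|G\|$.

Consider a tuple $G=(G_1,\dots,G_N,g)$ with $G_l\in\mathbb R^{m\times n}$ and $g\in\mathbb R^m$, where the rows of $G_1$ and $G_2$ lie in $\mathcal V$. On $\{\lambda>0\}$ define a vector field $u[G]$ recursively by

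$$
\dot Q_l=\Omega_{P_l}[G_l]\,Q_l-Q_l\,\Omega_{A_{l-1}}[\dot A_{l-1}],\qquad \dot U_L=\Omega_w[g]\,U_L .
$$

Dots denote derivatives along the field, computed by the chain rule with $\dot A_0=0$ and $\sigma'(0)=1$. These are the true derivatives almost everywhere, because the gradient of a Lipschitz function vanishes almost everywhere on its zero set. We obtain

$$
\dot P_l=G_l+P_lK_{l-1}^{-1}\Big(\tfrac12\dot K_{l-1}-\mathrm{sym}(P_l^\top G_l)\Big),\qquad \dot w=g-(w^\top g)w. \tag{A.4}
$$

The map $G\mapsto u[G]$ is linear, and by induction $\|u[G]\|\le C\|G\|$ on $\Theta_0$.

We now compute the divergence for constant $G$. The component $\dot Q_l$ is a polynomial in $Q_l$, with locally bounded coefficients that depend only on $Q_1,\dots,Q_{l-1}$. So the distributional divergence is the sum of the divergences in the separate factors.

The second term of $\dot Q_l$ is an invariant field on $O(m)$ and has divergence zero. For the first term, vary $Q_l$ in the direction $\Xi Q_l$ with $\Xi$ skew-symmetric. The matrix (A.3), with $A=P_l$ and $G=G_l$, varies by

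$$
-(M\Xi+\Xi M^\top)+\tfrac12(M^\top\Xi\Pi+\Pi\Xi M)+\tfrac12[\Xi,\,M^\top\Pi-\Pi M].
$$

The divergence is the trace of this linear map of $\Xi$. The commutator has trace zero. On skew-symmetric matrices, the map $\Xi\mapsto M_1\Xi M_2^\top+M_2\Xi M_1^\top$ has trace $\mathrm{tr}M_1\,\mathrm{tr}M_2-\mathrm{tr}(M_1M_2)$. Since $M\Pi=M$, the divergence is $-(m-\frac{p+1}2)\,\mathrm{tr}M$, where $p=\mathrm{rank}\,\Pi\le n$. The same computation applies to $U_L$. Hence, on $\Theta_0$,

$$
\tau\,\mathrm{div}\,u[G]=-T\Big(\sum_{l=1}^N\mathrm{tr}(K_{l-1}^{-1}P_l^\top G_l)+w^\top g\Big)+O(\|G\|/m). \tag{A.5}
$$

**Step 3: seeds of a better network.** The output vectors in Definition 3.1 form a bounded set, so finitely many networks approximate all of them to any fixed accuracy. By homogeneity, there is thus a network of width at most a constant $r_0$, with $\|W_i^*\|_2\le e^i_k$ and $\|w^*\|\le1$, whose output $y^*$ satisfies $f(y^*)\ge f^*-\epsilon$. Let $Z_i^*$ be its preactivations, and put $H_i^*=\sigma(Z_i^*)$ and $H_0^*=X$.

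Let $r=r_0+n+1$. Choose $\lfloor m/r\rfloor$ disjoint *groups* $I\subset[m]$ of size $r$, and $\lfloor k/(3n)\rfloor$ disjoint *blocks* $J\subset[k]$ of size $3n$. Assign a block to each group cyclically, so that each block serves $O(m/k)$ groups.

A *seed* $\omega$ consists of a group $I$, with its block $J$, and of matrices $\bar P_1,\dots,\bar P_{L-1}\in(m^{-1/2}\mathbb Z)^{m\times n}$ supported on the rows $J$. We attach to it a constant tuple $G_\omega$. Start with $S_0=K_0$. Given $S_{2i-2}\succeq H_{i-1}^{*\top}H_{i-1}^*$, proceed as follows.

* Since $|J|=3n$, there is a $Y_i\in\mathbb R^{m\times n}$ supported on $J$ whose columns are orthonormal and orthogonal to those of $\bar P_i$ and $E_i^2\bar P_i$. Set $G_{2i-1}=Y_iS_{2i-2}^{1/2}$ and $S_{2i-1}=G_{2i-1}^\top E_i^2G_{2i-1}$. Since $J\subset[k]$,
$$
S_{2i-1}\succeq(e^i_k)^2S_{2i-2}\succeq Z_i^{*\top}Z_i^*. \tag{A.6}
$$
* Let $G_{2i}$ be supported on $I$, where it consists of the rows of $Z_i^*$, the rows of $(S_{2i-1}-Z_i^{*\top}Z_i^*)^{1/2}$, and at least one zero row. Set $S_{2i}=\sigma(G_{2i})^\top\sigma(G_{2i})\succeq H_i^{*\top}H_i^*$.

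Finally, let $g$ equal $w^*$ on the rows holding $Z_{L-1}^*$, equal $(1-\|w^*\|^2)^{1/2}$ on one of the added zero rows of $G_N$, and vanish elsewhere. The rows of $G_1$ and $G_2$ lie in $\mathcal V$, and

$$
G_l^\top G_l=S_{l-1},\qquad \|G_l\|\le\|X\|,\qquad \|g\|=1,\qquad \sigma(G_N)^\top g=y^*.
$$

Let a subscript $I$ or $J$ mean that all other rows are set to zero. Define a tuple $\xi_\omega(\theta)$, of the same shape as $G_\omega$, with entries

$$
\sqrt m\,\big((P_{2i-1})_J-\bar P_i\big),\qquad \sqrt m\,(P_{2i})_I,\qquad \sqrt m\,w_I .
$$

There is a constant $R_0$ such that, for every $\theta$:

1. at least $m/(4r)$ seeds satisfy $\|\xi_\omega\|\le R_0$;
2. for each $R'>0$, at most $m(2R'+1)^{3n^2L}$ seeds satisfy $\|\xi_\omega\|\le R'$.

Indeed, $\sum_i\|P_{2i}\|^2+\|w\|^2$ is bounded, so at least half of the groups each carry only $O(1/m)$ of this sum. For these groups, rounding $(P_{2i-1})_J$ to the lattice gives fact 1. Fact 2 is a count of lattice points.

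**Step 4: the gain of one seed.** We claim that there is a constant $C_1$ with the following property. For almost every $\theta\in\Theta_0$, if $\rho\ge0$ and $\|\xi_\omega-\rho G_\omega\|\le2R_0$, then along $u[G_\omega]$

$$
\sqrt m\,\Gamma(u[G_\omega])\ge2\epsilon\rho-C_1,\qquad \dot\xi_\omega=\sqrt m\,G_\omega+O(1+\rho). \tag{A.7}
$$

Put $h=\rho/\sqrt m$. Write $\approx$ for equality up to $O(m^{-1/2})$, uniformly in $\rho$ and $\omega$. The hypothesis says that

$$
(P_{2i-1})_J\approx\bar P_i+hG_{2i-1},\qquad (P_{2i})_I\approx hG_{2i},\qquad w_I\approx hg .
$$

Set $G'_{2i-1}=E_iG_{2i-1}$ and $G'_{2i}=\sigma'(P_{2i})\odot G_{2i}$. Since $\sigma'(t)t=\sigma(t)$, we have

$$
hG'_{2i}\approx(A_{2i})_I\approx h\,\sigma(G_{2i}).
$$

Using this at even stages and the two orthogonality properties of $Y_i$ at odd stages, we get

$$
P_l^\top G_l\approx hS_{l-1},\qquad A_l^\top G_l'\approx hS_l,\qquad w^\top g\approx h,\qquad G_N'^\top w\approx A_N^\top g\approx hy^*. \tag{A.8}
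$$

Next we show by induction that $\frac12\dot K_l\approx h(S_l-K_l)$. Both sides vanish for $l=0$. If the relation holds for $l-1$, then (A.4) and (A.8) give $\dot P_l\approx G_l-hP_l$. Hence $\dot A_l\approx G_l'-hA_l$, and

$$
\tfrac12\dot K_l=\mathrm{sym}(A_l^\top\dot A_l)\approx h(S_l-K_l).
$$

Also $\dot w\approx g-hw$. The formulas for $\dot P_l$ and $\dot w$ prove the second part of (A.7). With (A.8) they also give $\dot y\approx2h(y^*-y)$.

It remains to bound the three parts of the gain. Since $f$ is concave and Lipschitz,

$$
\dot f\ge2h\big(f(y^*)-f(y)\big)-O(m^{-1/2})\ge10h\epsilon-O(m^{-1/2}).
$$

Let $\Sigma=\sum_i\mathrm{tr}(K_{2i-1}^{-1}S_{2i-1})\ge0$. Since $\kappa\le\lambda$,

$$
-\gamma\dot{\mathcal R}\approx\gamma h\sum_i\mathrm{tr}\big((K_{2i-1}+\kappa I)^{-1}(S_{2i-1}-K_{2i-1})\big)\ge\gamma h\Big(\frac\Sigma2-n(L-1)\Big).
$$

By (A.6) and $K_{2i-1}\preceq K_{2i-2}$, we have $\mathrm{tr}(K_{2i-2}^{-1}S_{2i-2})\le b^{-2}\,\mathrm{tr}(K_{2i-1}^{-1}S_{2i-1})$. So (A.5), (A.8) and $T\le b^2\gamma/4$ give

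$$
\tau\,\mathrm{div}\,u[G_\omega]\approx-Th\Big(\sum_{l<N}\mathrm{tr}(K_l^{-1}S_l)+1\Big)\ge-\gamma h\Big(\frac\Sigma2+1\Big).
$$

When we add the three bounds, the terms in $\Sigma$ cancel. The sum is at least $h(10\epsilon-\gamma nL)-O(m^{-1/2})=2h\epsilon-O(m^{-1/2})$. This proves (A.7).

**Step 5: superposing the seeds.** Let $\chi(\xi)\in[0,1]$ be a fixed smooth function of $\|\xi\|$, equal to $1$ for $\|\xi\|\le R_0$ and to $0$ for $\|\xi\|\ge2R_0$. For $R\ge1$ define

$$
\psi(\rho)=e^{(C_1\rho-\epsilon\rho^2)/T},\qquad \varphi_\omega=\int_0^R\psi(\rho)\,\chi(\xi_\omega-\rho G_\omega)\,d\rho,\qquad v=\frac1{\sqrt m}\sum_\omega\varphi_\omega\,u[G_\omega].
$$

By the lattice count, only $O_R(1)$ seeds per group contribute at any $\theta$. We have $\Gamma(\varphi u)=\varphi\,\Gamma(u)+\tau\dot\varphi$. Hence (A.7) gives, almost everywhere on $\Theta_0$,

$$
\begin{aligned}
\sqrt m\,\Gamma(\varphi_\omega u[G_\omega])&\ge\int_0^R\psi(\rho)\Big(2\epsilon\rho-C_1-T\frac d{d\rho}\Big)\chi(\xi_\omega-\rho G_\omega)\,d\rho-O_R(m^{-1/2})\\
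&=T\chi(\xi_\omega)-T\psi(R)\,\chi(\xi_\omega-RG_\omega)-O_R(m^{-1/2}).
\end{aligned}
$$

The equality is integration by parts, using $T\psi'=(C_1-2\epsilon\rho)\psi$. We sum over the contributing seeds and use facts 1 and 2:

$$
\Gamma(v)\ge\frac T{4r}-T\psi(R)(C_2R)^{3n^2L}-O_R(m^{-1/2}),
$$

where $C_2$ does not depend on $R$. Since $\psi$ has Gaussian decay, we can fix $R$ so that $\Gamma(v)\ge T/(8r)$ almost everywhere on $\Theta_0$ for all large $m$.

By linearity, $v=u\big[m^{-1/2}\sum_\omega\varphi_\omega G_\omega\big]$ at each point. Each of the at most $m$ groups contributes a tuple of bounded norm to the sum, and each row is used by $O(m/k)$ groups. By Cauchy–Schwarz, $\|v\|^2\le Cm/k$ on $\Theta_0$.

**Step 6: conclusion.** Choose a cutoff $\zeta:\Theta\to[0,1]$ with $\|\nabla\zeta\|\le C$ that vanishes outside $\Theta_0$ and equals $1$ on $\{\lambda\ge2\kappa_0,\ f\le f^*-8\epsilon\}$. The field $\zeta v$ is bounded and has bounded distributional divergence. For $q=q_{t'}$, integration by parts gives

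$$
\begin{aligned}
\frac T{8r}\int\zeta q&\le\int\langle\nabla F-\tau\nabla\log q,\ \zeta v\rangle\,q-\tau\int\langle\nabla\zeta,v\rangle\,q\\
&\le C\Big(\frac mk\,\mathcal I(q)\int\zeta q\Big)^{1/2}+\frac C{\sqrt m}.
\end{aligned}
$$

Therefore $\int\zeta q\le C\big(\frac mk\mathcal I(q)+m^{-1/2}\big)$. Averaging over $t'\in[0,t]$ and using (A.1) and (A.2) proves the theorem. ∎

### A.2 Two tools for the lower bounds

The first tool is a standard bottleneck estimate for reversible processes.

**Lemma A.1.** Let $\phi:\Theta\to[0,1]$ be Lipschitz with $\|\nabla\phi\|\le\ell$, and suppose that $F\le F_1$ on $\mathcal B=\{0<\phi<1\}$. Let the initial law, possibly of mass less than one, have density at most $e^{Bm}$ and be carried by $\{\phi=1,\ F\ge F_0\}$. Then

$$
\mathbb P[\phi(\theta_t)=0]\le t\,\tau\ell^2\,\mathrm{Haar}(\mathcal B)\,e^{Bm+(F_1-F_0)/\tau}.
$$

*Proof.* The initial law is at most $e^{Bm-F_0/\tau}\,1_{\{\phi=1\}}\,\pi$. Let $\mathsf P_t$ be the semigroup. By symmetry and the spectral theorem,

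$$
\int_{\{\phi=1\}}\mathsf P_t1_{\{\phi=0\}}\,d\pi\le\frac12\iint(\phi(\theta)-\phi(\theta'))^2\,\mathsf P_t(\theta,d\theta')\,\pi(d\theta)=\langle\phi,(1-\mathsf P_t)\phi\rangle_\pi\le t\tau\int\|\nabla\phi\|^2d\pi .
$$

Finally, $\nabla\phi=0$ almost everywhere outside $\mathcal B$. ∎

**Trap criterion.** Suppose that $\ell$ and $B$ are constants, and that everywhere on the support of the start:

- $\phi=1$;
- $f$ exceeds $\sup_{\mathcal B}f$ by a positive constant;
- $\mathcal R$ exceeds $\inf_\Theta\mathcal R$ by at most a constant.

Here constants are independent of $m$, $\kappa$ and the spectra. For small $\gamma$ we can then take $F_0-F_1$ to be a positive constant. So for small $\gamma$ and $T$, Lemma A.1 gives $\mathbb P[\phi(\theta_t)=0]\le te^{-m}$.

**Localized starts.** Let every factor of $\theta^\circ$ act only on the first $m_0\ge d$ coordinates. Condition Haar measure on the event that the first $m_0$ columns of each $Q_l$, and of $U_L$, are within $\varrho$ of those of $\theta^\circ$.

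The set of $m_0$-frames in $\mathbb R^m$ is covered by $(1+2\sqrt{m_0}/\varrho)^{mm_0}$ balls of radius $\varrho$ centered at frames, and all these balls have equal measure. So the conditioned law has density at most $e^{Bm}$, with $B$ independent of $m$. The features of $\theta^\circ$ lie in the first $m_0$ coordinates. By induction over the stages, all features and the output at an input $x$ are within $O(\varrho\|x\|)$ of those of $\theta^\circ$.

### A.3 Proof of Theorem 3.6

Let $k'\in[k,2k)$ be a power of two. Let $h_1,\dots,h_{k'}\in\{\pm1\}^k$ be the rows formed by the first $k$ columns of a Hadamard matrix of order $k'$. Then $\frac1{k'}\sum_ih_ih_i^\top=I$. Hence the function $\mathsf n(u)=\frac1{k'}\sum_i|h_i^\top u|$ satisfies

$$
\|u\|/\sqrt k\le\|u\|_\infty\le\mathsf n(u)\le\|u\|.
$$

Put $\eta=\delta/\sqrt k$. In $\mathbb R\times\mathbb R^k$, let $\mu$ be uniform on $\pm(1,0)$ and let $\nu$ be uniform on the points $\pm(0,\eta h_i)$. There are $2+2k'\le4k$ points, and they span $\mathbb R^{k+1}$. Set $f=\frac2{1-a}(\mathbb E_\mu D-\mathbb E_\nu D)$.

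Let $(p_j,u_j)\in\mathbb R\times\mathbb R^k$ be the rows of $W_1$ restricted to the input coordinates. Since $\sigma(t)+\sigma(-t)=(1-a)|t|$,

$$
f=\sum_jw_j\big(|p_j|-\eta\,\mathsf n(u_j)\big).
$$

Write the Gram matrix of these $k+1$ columns of $W_1$ as

$$
S=\begin{pmatrix}p&z^\top\\ z&S'\end{pmatrix},\qquad p=\sum_jp_j^2,\quad z=\sum_jp_ju_j,\quad S'=\sum_ju_ju_j^\top .
$$

Cauchy–Schwarz and the bounds on $\mathsf n$ give

$$
f^2\le p+\eta^2\,\mathrm{tr}S'-2\eta\|z\|/\sqrt k. \tag{A.9}
$$

In particular $\mathrm{OPT}(1)\le1+\delta$. Sending the first input coordinate through the top singular value to one neuron, and concentrating $w$ there, gives $f=1$.

Define $\theta^\circ$ by sending the $k$ coordinates of the cloud through $e_1,\dots,e_k$ and the first coordinate through $e_{k+1}$, each to its own neuron. With the best unit vector $w$, its value is

$$
f^\circ=\Big(e_{k+1}^2+\eta^2\sum_{j\le k}e_j^2\Big)^{1/2}\le e_{k+1}+\delta .
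$$

By interlacing, the $j$-th largest eigenvalues of $S$ and $S'$ are at most $e_j^2$. So the function

$$
\Lambda(\theta)=e_k^2-\lambda_{\min}(S')+\|z\|
$$

is nonnegative. It vanishes at $\theta^\circ$ and is Lipschitz uniformly in $m$.

Suppose that $\Lambda\le\Lambda_0:=\eta\Delta_0/(2\sqrt k)$. Then $S'-e_{k+1}^2I\succeq(\Delta_0/2)I$, whereas $S-e_{k+1}^2I$ is not positive definite. Taking the Schur complement,

$$
p\le e_{k+1}^2+2\|z\|^2/\Delta_0\le e_{k+1}^2+\eta\|z\|/\sqrt k .
$$

Also $\mathrm{tr}S'\le\sum_{j<k}e_j^2+\lambda_{\min}(S')$ and $\eta^2\le\eta/\sqrt k$. Inserting these in (A.9) gives $f^2\le(f^\circ)^2-\eta^2\Lambda$. Since $f^\circ\le2$,

$$
f\le f^\circ-\eta^2\Lambda/4\qquad\text{whenever }\Lambda\le\Lambda_0. \tag{A.10}
$$

Let $\phi$ equal $1$ for $\Lambda\le\Lambda_0/2$, equal $0$ for $\Lambda\ge\Lambda_0$, and be affine in $\Lambda$ in between. On $\mathcal B$ we have $f\le f^\circ-\eta^2\Lambda_0/8$.

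Take a localized start around $\theta^\circ$, with $\varrho$ so small that on its support $\phi=1$, $f\ge f^\circ-\eta^2\Lambda_0/16$ and $S\succeq(\Delta_0/2)I$. Then $\lambda$ is bounded below there. So the start is $B$-warm for a constant $B$, and $\mathcal R-\inf\mathcal R$ is bounded on its support. The trap criterion applies. By (A.10), $f\le e_{k+1}+\delta$ wherever $\phi>0$, which finishes the proof. ∎

### A.4 Proof of Theorem 3.8

For $z\in S^{k-1}$ put $x_z=R(z,1)$, and put $x_-=R(0,-1)$. The constant $R$ is fixed below. The real points are the $x_z$ with $z$ in a finite $1/(4R)$-net $\mathcal N$ of $S^{k-1}$, and $x_-$ is the generated point. These points are pairwise non-parallel. The objective is

$$
f=-\frac1{|\mathcal N|}\sum_{z\in\mathcal N}(1-D(x_z))_+-(1+D(x_-))_+ .
$$

Let $\tilde D$ be the network with $e^{L-1}_j$ replaced by $0$ for $j>k$, and let $\tilde f$ be its value. Then $|D-\tilde D|\le2Rc$ on the sample, so $|f-\tilde f|\le4Rc$. We can write $\tilde D=\Psi\circ\Phi$, where $\Phi(x)\in\mathbb R^k$ is the vector entering the top $k$ singular values and $\Psi$ is positively homogeneous.

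**The barrier.** Let $\Lambda(\theta)=\min_{z\in S^{k-1}}\tilde D(x_z)$. Where $\Lambda>0$, the map $z\mapsto\Phi(x_z)/\|\Phi(x_z)\|$ of $S^{k-1}$ is well defined, and its degree is locally constant in $\theta$. For $k=1$, nonzero degree means that the map is a bijection. Let $\phi=\min(1,4\Lambda)$ where $\Lambda>0$ and the degree is nonzero, and let $\phi=0$ elsewhere. Then $\phi$ is Lipschitz uniformly in $m$.

If $\phi>0$, the map is onto, so $\Psi\ge0$ on all of $\mathbb R^k$. Thus $\tilde D(x_-)\ge0$ and $\tilde f\le-1$. If also $\phi<1$, some real point has $\tilde D\le1/2$, and so $\tilde f\le-1-1/(2n)$.

**Two networks.** The isometry $\iota(h)=(h,-h)/\sqrt2$ satisfies $\iota^\top\sigma(\iota h)=\frac{1+a}2h$. Using it in the first $L-2$ layers, we can read off $(\frac{1+a}2)^{L-2}x$ from their output along $k+1$ orthonormal directions. Let $U_{L-1}$ act as $\iota$ on the first $k$ coordinates.

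Reading the last input coordinate, we can realize $\tilde D(x)=(\frac{1+a}2)^{L-1}x^{(k+1)}$. For large $R$ this has margin at least $2$ on every point. Hence $f=0$ when $c$ is small.

Reading the first $k$ coordinates instead makes $\Phi(x_z)$ a positive multiple of $z$, with $\Phi(x_-)=0$. Taking $w$ constant on the $2k$ neurons gives $\tilde D=\frac{1-a}{2\sqrt k}\|\Phi\|_1$. For large $R$ this network has $\Lambda\ge2$, $\phi=1$ and $\tilde f=-1$. Fix $R$ large enough for both networks.

**The start.** We perturb the second network slightly, so as to control $\mathcal R$. By Proposition 3.5, some fixed network with orthogonal weights has $\lambda>0$. Run its first $L-2$ layers in parallel with ours, splitting the input as $(\sqrt{1-\eta^2}\,x,\ \eta x)$ with $\eta$ small. The weights extend to orthogonal matrices of a fixed size $m_0\ge n$. Now $Z_1,\dots,Z_{L-2}$ are nondegenerate and $A_{N-2}$ has rank $n$.

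The determinant of the first $n$ rows of $Q_{N-1}A_{N-2}$ is a polynomial in $Q_{N-1}$ that vanishes identically on neither component of $O(m_0)$. An arbitrarily small rotation of $Q_{N-1}$ therefore makes these rows an invertible matrix.

Take a localized start around the resulting point. With all perturbations small, on its support we have $\phi=1$ and $\tilde f\ge-1-1/(8n)$, and these nondegeneracies hold uniformly.

The $j$-th largest eigenvalue of $Z_{L-1}^\top Z_{L-1}$ is at most $\|X\|^2(e_j^{L-1})^2$ everywhere. On the support of the start it is at least a constant multiple of $(e_j^{L-1})^2$. So $\mathcal R-\inf\mathcal R$ is bounded there, uniformly in $\kappa$ and the spectrum. If $4Rc\le1/(8n)$, then $f$ at the start exceeds $\sup_{\mathcal B}f$ by at least $1/(8n)$. The trap criterion applies, and $f\le-1/2$ wherever $\phi>0$. ∎

### A.5 Proof of Proposition 3.5

By passing to subsequences, we may assume that $\|E_i\|^2/m\to b_i\in[b,1]$. Given the earlier factors, $P_l$ has the law of $Y(Y^\top Y)^{-1/2}K_{l-1}^{1/2}$, where $Y$ is an $m\times n$ standard Gaussian matrix. By the law of large numbers and induction, $K_l\to K_l^\infty$ in probability, where

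$$
K^\infty_{2i-1}=b_iK^\infty_{2i-2},\qquad K^\infty_{2i}=\mathbb E\,\sigma(z)\sigma(z)^\top,\quad z\sim N(0,K^\infty_{2i-1}).
$$

The functions $u\mapsto\sigma(u^\top x_j)$ have kinks on distinct hyperplanes, so they are linearly independent. Hence $K_2^\infty\succ0$, and the same argument applies to the later layers.

By homogeneity, each $K_l^\infty$ is a matrix depending only on the sample, multiplied by a scalar of size at least $b^L$. So there is a $B\ge1$, independent of the subsequence, such that $\lambda\ge e^{-B}$ with probability tending to one. Conditioning on this event gives a $B$-warm start for large $m$. ∎

### A.6 Proof of Corollary 3.9

We use Theorem 1 of Goujon (2026): every 1-Lipschitz function on a compact subset of $\mathbb R^d$ is a uniform limit of ReLU networks with biases whose weight matrices have spectral norm at most one.

Apply it to a Kantorovich potential on the union of the two supports. We may assume that the approximating network has depth $L\ge2$, since a shifted ReLU is the identity on a bounded set.

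Append a coordinate $R>0$ to the inputs, which makes distinct points non-parallel. Replace each hidden affine map $h\mapsto Wh+v$ by the matrix $\begin{pmatrix}W&v/R\\0&1\end{pmatrix}$, and the last one by $(W,\ v/R)$. This preserves the outputs, and the spectral norms are at most $1+O(1/R)$. Hence, for $f=\mathbb E_\mu D-\mathbb E_\nu D$ and large $R$, we have $\mathrm{OPT}(1)\ge\mathsf W_1(\mu,\nu)-\epsilon/3$.

Choose $\alpha>0$ so small that, for $k=\lfloor\alpha m\rfloor$, we have $e^i_k\ge1/2$ and $\mathrm{OPT}(\prod_ie^i_k)\ge\mathrm{OPT}(1)-\epsilon/3$. Take $\gamma=\epsilon/(3nL)$ and $T=\gamma/16$. Proposition 3.5 and Theorem 3.3 bound the failure probability by $O(1/(\alpha t))+o(1)$, which is below $\epsilon$ for large $t$ and $m$. ∎

### A.7 Proof of Proposition 3.10

For a uniformly random unit vector $u$, we have $\mathbb E\|\sigma(u)\|^2=(1+a^2)/2$. Fix $\varrho$ with $\sqrt{(1+a^2)/2}<\varrho<1$, and put $h=\varrho^{L-1}\|X\|$. Concentration on the sphere and a union bound over points and layers give

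$$
\mathrm{Haar}(\|A_N\|>h)\le2nLe^{-2cm}
$$

for some $c>0$ depending only on $a$.

Let $\phi$ decrease affinely from $1$ to $0$ as $\|A_N\|$ goes from $h$ to $2h$. Since $\|y\|\le\|A_N\|$, we may take $F_1-F_0\le3h\,\mathrm{Lip}(f)$. This is at most $cT$ when $C$ is large enough.

Apply Lemma A.1 with $B=0$ to Haar measure restricted to $\{\phi=1\}$. Both the discarded mass and $\mathrm{Haar}(\mathcal B)$ are at most $2nLe^{-2cm}$. Hence $\mathbb P[\|y(\theta_t)\|>2h]\le C_L(1+t)e^{-cm}$. ∎
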